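\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\SGD}{\textsf{DP-SGD}}
\newcommand{\SIGN}{\textsf{DP-SignSGD}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf Clipping and Sign Are Monotone:\\
A Short Proof of Two Privacy-Utility Trade-Offs}
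\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Monzio Compagnoni, Stanghellini, Islamov, Lucchi and Koloskova showed that two private
optimizers respond differently to the privacy budget $\eps$ when their hyperparameters
are fixed. \SGD{} approaches a loss level $\bigo(1/\eps^2)$ at a rate that does not
involve $\eps$, whereas \SIGN{} approaches a level $\bigo(1/\eps)$ at a rate proportional
to $\eps$. Their proof computes the drift case by case, using a confluent hypergeometric
function and a linearized error function. We replace these computations by one elementary
lemma. Each coordinate of the expected update is an odd function of the same coordinate of
the gradient, and its derivative is the mean of a nonnegative random variable, which the
Cauchy--Schwarz inequality bounds from below. This recovers the stated rates and loss
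levels for both optimizers, heavy-tailed noise included. It also covers partly clipped
batches and the discrete iterates.
\end{abstract}

\section{Introduction}

Differentially private (DP) training clips each per-example gradient, averages over a batch
and adds Gaussian noise~\cite{abadi}. \SGD{} steps along the resulting vector, and \SIGN{}
steps along its sign. Monzio Compagnoni et al.~\cite{source} compare the two through
stochastic differential equations (SDEs). In their \textbf{Protocol A} the hyperparameters
stay fixed while $\eps$ varies, and in their \textbf{Protocol B} they are tuned for each
$\eps$. Their main result is the contrast under Protocol A described in the abstract:
Theorems 4.1 and 4.3 of~\cite{source}, with the gradient-norm versions in Theorems 4.2
and 4.4.

The difficulty lies in the drift, that is, in the expected update. Once the drift is known
to point along the gradient with a certain strength, a standard use of It\^o's formula
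finishes the proof. In~\cite{source}, that strength is found by approximating the drift in
each of six cases. However, only a lower bound is needed, and it is easier to bound a
derivative of the drift than to compute the drift.

Freeze the noise and let the $i$-th coordinate of the gradient be a variable $u$. Let
$Y_j(u)$ be the $i$-th coordinate of the $j$-th clipped example, and let $\bar Y(u)$ be the
batch average. By symmetry, the $i$-th coordinate $b_i$ of the expected update vanishes at
$u=0$. Hence
\begin{equation}\label{eq:key}
 b_i=\int_0^{\partial_i f(x)}\E\big[H'(\bar Y(u))\,Y_1'(u)\big]\,du,
\end{equation}
where $H$ is the identity for \SGD{} and a Gaussian-smoothed sign for \SIGN. Both factors
are explicit and nonnegative, so lower bounds on them can be multiplied. The factor
$\partial_i f(x)$ that we want to extract is the length of the interval.

\paragraph{Contributions.}
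\begin{enumerate}
\item We prove Theorems 4.1--4.4 of~\cite{source} from one drift estimate
(Lemma~\ref{lem:drift}) and one application of It\^o's formula (Lemma~\ref{lem:ito}). The
second step is the same as in~\cite{source}. The simplification is in the first, as
Table~\ref{tab:compare} shows.
\item The drift estimate is an inequality at finite dimension with no discarded remainder.
The bounds therefore hold for the SDE with the exact drift while the signal is small, as
well as for the linearized SDE on which~\cite{source} proves them.
\item The same estimate gives bounds for the discrete algorithms
(Corollary~\ref{cor:discrete}), with no appeal to weak approximation.
\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{p{2.9cm}p{6.3cm}p{4.8cm}}
\toprule
Step & In~\cite{source} & Here\\
\midrule
Normalization & Formula for $\E[w/\norm w]$ in terms of ${}_1F_1$, its series, and Gamma
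asymptotics (Lemmas A.1, A.2) & Derivative of $w_i/\norm w$\\
Sign & Linearized error function (Corollary B.15) & The factor $H'$ in~\eqref{eq:key}\\
Partial clipping & Separate decompositions of drift and covariance (Theorems B.12, B.19)
& $Y_1'=1$ where clipping is inactive\\
Link to the iterates & Moment matching and weak approximation (Theorems B.8, B.9, B.14)
& Smoothness inequality\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs.}\label{tab:compare}
\end{table}

\section{Related Work}

\paragraph{SDE models.}
The framework used in~\cite{source} is due to Li, Tai and E~\cite{li}, and it was applied
to non-private sign descent in~\cite{adaptive}. The results of~\cite{source} reappear in
Chapter 6 of the thesis~\cite{thesis}. We know of no independent proof of them.
Lemma~\ref{lem:ito} is a standard Lyapunov argument~\cite{orvieto,source}, and so is its
discrete counterpart~\cite{ghadimi,karimi}.

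\paragraph{Clipping under symmetric noise.}
Clipping is biased in general~\cite{koloskova}. Chen, Wu and Hong~\cite{chen} showed that
symmetric noise keeps the expected clipped gradient aligned with the true one, and Bu et
al.~\cite{bu} use symmetry in the same way for normalized gradients. We borrow this use of
symmetry. The bound in~\cite[Theorem 2]{chen} is proportional to the probability that the
noise is shorter than a quarter of the clipping threshold. That probability is tiny when
nearly every example is clipped, so the bound does not give the rates sought here.

\paragraph{Sign and other monotone nonlinearities.}
Averaging an odd monotone nonlinearity over the noise and studying its slope is an idea of
Polyak and Tsypkin~\cite{polyak}. It was developed for sign, clipping and normalization
in~\cite{jakovetic,armacki}, which are the works closest to ours in method. Bernstein et
al.~\cite{bernstein} analyze sign descent under symmetric unimodal noise. These analyses
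apply one nonlinearity to each stochastic gradient, whereas \SIGN{} composes two with a
batch average in between. What we add is that~\eqref{eq:key} handles the composition at
once, with the correct dependence on the dimension.

\section{Preliminaries}

\paragraph{Setup and noise.}
The loss $f:\R^d\to\R$ is $C^2$, has minimum $0$, and is $L$-smooth, meaning that
$\nabla f$ is $L$-Lipschitz. It is $\mu$-PL if $\norm{\nabla f}^2\ge2\mu f$. We write $B$
for the batch size, $C$ for the clipping threshold, $\eta$ for the learning rate and $T$
for the number of steps. The noise model is that of~\cite{source}, whose $\sigma_\gamma$ is
our $\sigma$.

\begin{assumption}\label{ass:noise}
At a point $x$, the per-example gradients are $w_j=\nabla f(x)+\sigma N_j/\rho_j$ for
$j=1,\dots,B$. Here $N_j\sim\mathcal N(0,I_d)$ and $\rho_j\sim\sqrt{\chi^2_\nu/\nu}$ are
all independent, so the noise is Student-$t$ with $\nu\in[1,\infty]$ degrees of freedom.
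The case $\nu=\infty$ means $\rho_j=1$. The batch gradient is $G=\frac1B\sum_j\psi(w_j)$,
in one of three regimes:
\begin{itemize}
\item \textbf{Phase 1} (everything is clipped): $\psi(w)=Cw/\norm w$;
\item \textbf{Phase 2} (nothing is clipped): $\psi(w)=w$ and $\nu=\infty$;
\item \textbf{Mixed} (true clipping): $\psi(w)=\min\{1,C/\norm w\}\,w$.
\end{itemize}
\end{assumption}

\paragraph{Private optimizers.}
For $n$ training examples and privacy parameters $(\eps,\delta)$, we follow~\cite{source}
in taking the noise multiplier $\sigma_{\rm DP}=\sqrt T\Phi/\eps$, with
$\Phi=\frac Bn\sqrt{\log(1/\delta)}$. Put
\begin{equation}\label{eq:notation}
 s=\frac{C\sqrt T\,\Phi}{B\eps},\qquad S=\sqrt{s^2+\frac{\sigma^2}{B}},\qquad
 c=\frac{C}{\sigma\sqrt d},\qquad \kappa=\sqrt{\frac2\pi},\qquad K=\E\rho_1 .
\end{equation}
The number $K$ is called $K(\nu)$ in~\cite{source}.

\begin{definition}
Let $Z\sim\mathcal N(0,I_d)$ be independent of the batch. The update direction is $U=G+sZ$
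for \SGD{} and $U=\sign(G+sZ)$, taken coordinatewise, for \SIGN. The iterates are
$x_{k+1}=x_k-\eta U_k$, where $U_k$ is a fresh draw of $U$ at $x_k$.
\end{definition}

\paragraph{Small signal.}
The analysis in~\cite{source} takes $d=\Omega(10^4)$ and
$\norm{\nabla f}^2/(2\sigma^2)\ll d$. For \SIGN{} it also treats the argument of the error
function as small (see the proofs of Corollary B.15 and Theorem B.19 there). That argument
is $\partial_if/(\sqrt2S)$ in Phase 2 and $G_i/(\sqrt2s)$ otherwise. We make these
conditions quantitative by fixing any $\theta\in(0,\frac1{100}]$.

\begin{assumption}[at a point $x$]\label{ass:small}
In Phase 1 and in the mixed regime, $d\ge10^3$ and
$\norm{\nabla f(x)}^2/(2\sigma^2)\le\theta d$. For \SIGN{} only, and for every $i$, we
require $(\partial_if(x))^2\le\theta S^2$ in Phase 2 and $\E G_i^2\le\theta s^2$ in the
other two regimes.
\end{assumption}

The last condition is needed only in mean square. Since $|G_i|\le C$, it holds at every
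$x$ once $\eps$ is small enough.

\paragraph{SDE models.}
Let $X$ be any solution of
\begin{equation}\label{eq:sde}
 dX_t=-b(X_t)\,dt+\sqrt\eta\,\Sigma(X_t)^{1/2}dW_t,\qquad X_0=x_0 .
\end{equation}
Two choices of coefficients occur in~\cite{source}, and our theorems cover both.

The \emph{exact model} has $b=\E U$ and $\Sigma=\Cov U$. For \SGD{} this gives
\begin{equation}\label{eq:cov}
 \Sigma=\tfrac1B\big(\E[\psi(w_1)\psi(w_1)^\top]-bb^\top\big)+s^2I_d .
\end{equation}
The \emph{linearized model} replaces $b$ by $a\nabla f$, in~\eqref{eq:cov} as well. In
Phases 1 and 2 respectively, $a=Kc$ and $a=1$ for \SGD, while $a=\kappa Kc/s$ and
$a=\kappa/S$ for \SIGN. In the mixed regime, \SGD{} uses a convex combination of its two
pairs $(a,\Sigma)$, and \SIGN{} uses an $a$ between $\kappa Kc/s$ and $\kappa/s$.

\begin{definition}\label{def:admissible}
A stopping time $\zeta\in[0,\infty]$ is \emph{admissible} for the exact model if
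Assumption~\ref{ass:small} holds at $X_t$ for all $t<\zeta$. For the linearized model,
every stopping time is admissible, including $\zeta=\infty$. We write
$\E_\zeta[h(X_t)]=\E[h(X_t)\mathbf 1_{t<\zeta}]$.
\end{definition}

\section{Theoretical Results}

Theorems~\ref{thm:sgdloss}--\ref{thm:signgrad} are numbered as in~\cite{source}. They hold
for either model and every admissible $\zeta$. For the linearized model with
$\zeta=\infty$, they are the statements proved in~\cite{source}, with explicit constants in
place of $\lesssim$. For the exact model, some restriction on the signal is necessary
(Appendix~\ref{app:limits}). The proofs are in Appendices~\ref{app:tech}
and~\ref{app:frame}.

\paragraph{Notation.}
The time $\tilde t$ is independent of everything else and uniform on $[0,\tau]$, where
$T=\lfloor\tau/\eta\rfloor$. We say that the loss \emph{decays at rate $\lambda$ to level
$A$} if
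\[
 \E_\zeta[f(X_t)]\le f(x_0)\,e^{-\lambda t}+\big(1-e^{-\lambda t}\big)A
 \qquad\text{for all }t\in[0,\tau].
\]

\subsection{Protocol A: Fixed Hyperparameters}

\subsubsection{\texorpdfstring{\SGD: Loss Level $\bigo(1/\eps^2)$}{DP-SGD}}

\begin{theorem}\label{thm:sgdloss}
Suppose that $f$ is $L$-smooth and $\mu$-PL, and that \SGD{} stays in one phase before
$\zeta$. Then the loss decays at rate $\lambda$ to level $A$, where
\begin{align*}
 &\text{Phase 1:} & \lambda&=\frac{\mu C}{\sigma\sqrt d}, &
 A&=\frac{T\eta d^{3/2}LC\sigma}{2\mu}
 \Big(\frac{\eps^2}{BdT}+\frac{\Phi^2}{B^2}\Big)\frac1{\eps^2};\\
 &\text{Phase 2:} & \lambda&=\mu, &
 A&=\frac{T\eta dL}{2\mu}
 \Big(\frac{\eps^2\sigma^2}{BT}+\frac{C^2\Phi^2}{B^2}\Big)\frac1{\eps^2}.
\end{align*}
\end{theorem}

\begin{theorem}\label{thm:sgdgrad}
Suppose that $f$ is $L$-smooth, and allow \SGD{} to switch among the three regimes. With
$K_1=\max\{1,\frac{\sigma\sqrt d}{C}\}$ and $K_2=\max\{\frac{\sigma^2}B,\frac{C^2}{Bd}\}$,
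\[
 \E_\zeta\norm{\nabla f(X_{\tilde t})}^2\le
 4K_1\Big(\frac{f(x_0)}{\eta T}
 +\frac{\eta dL}2\Big(K_2+\frac{C^2\Phi^2T}{B^2\eps^2}\Big)\Big).
\]
\end{theorem}

\textbf{Takeaway.} The privacy noise has mean zero and enters the \SGD{} update linearly.
It leaves the drift unchanged and adds $s^2\propto1/\eps^2$ to each variance.

\subsubsection{\texorpdfstring{\SIGN: Loss Level $\bigo(1/\eps)$}{DP-SignSGD}}

\begin{theorem}\label{thm:signloss}
Suppose that $f$ is $L$-smooth and $\mu$-PL, and that \SIGN{} stays in one phase before
$\zeta$. Then the loss decays at rate $\lambda$ to level $A$, where
\begin{align*}
 &\text{Phase 1:} & \lambda&=\frac{\mu B}{\sigma\sqrt{dT}}\,\frac\eps\Phi, &
 A&=\frac{\sqrt T\eta Ld^{3/2}\sigma}{2\mu B}\,\frac\Phi\eps;\\
 &\text{Phase 2:} & \lambda&=\frac{\mu\eps}{\sqrt{\eps^2\sigma^2/B+C^2\Phi^2T/B^2}}, &
 A&=\frac{\sqrt T\eta Ld}{2\mu}
 \sqrt{\frac{\eps^2\sigma^2}{BT}+\frac{C^2\Phi^2}{B^2}}\;\frac1\eps .
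\end{align*}
\end{theorem}

\begin{theorem}\label{thm:signgrad}
Suppose that $f$ is $L$-smooth, and allow \SIGN{} to switch among the three regimes. With
$K_3=\max\big\{\sqrt{\frac{\sigma^2\eps^2}{BT}+\frac{C^2\Phi^2}{B^2}},
\frac{\sigma\Phi\sqrt d}B\big\}$,
\[
 \E_\zeta\norm{\nabla f(X_{\tilde t})}^2\le
 4K_3\Big(\frac{f(x_0)}{\eta\sqrt T}+\frac{\eta dL\sqrt T}2\Big)\frac1\eps .
\]
\end{theorem}

\textbf{Takeaway.} A sign has variance at most $1$, whatever $\eps$ is. The privacy noise
acts on the drift instead: it smooths the sign into a function whose slope at the origin is
$\kappa/s\propto\eps$.

\subsubsection{The Discrete Iterates}

The same contrast holds for the algorithms themselves, with true clipping.

\begin{corollary}\label{cor:discrete}
Let $f$ be $L$-smooth, let $x_k$ be the iterates in the mixed regime, and let $\zeta$ be
the first $k$ for which Assumption~\ref{ass:small} fails at $x_k$. For \SGD, assume
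$\eta\le1/L$ and set $\bar r=1/(4K_1)$ and $V=d(K_2+s^2)$. For \SIGN, set
$\bar r=1/(2K_1s)$ and $V=d$. Then
\[
 \frac1T\sum_{k=0}^{T-1}\E\big[\norm{\nabla f(x_k)}^2\mathbf 1_{k<\zeta}\big]
 \le\frac1{\bar r}\Big(\frac{2f(x_0)}{\eta T}+\eta LV\Big).
\]
If $f$ is also $\mu$-PL and $q=1-\eta\mu\bar r\ge0$, then
$\E[f(x_k)\mathbf 1_{k<\zeta}]\le q^kf(x_0)+(1-q^k)\frac{\eta LV}{2\mu\bar r}$.
\end{corollary}

\subsection{Protocol B: Tuned Learning Rates}

As in~\cite{source}, tuning amounts to minimizing the bounds of Theorems~\ref{thm:sgdgrad}
and~\ref{thm:signgrad} over $\eta$. The minimizers are
\[
 \eta^\star_{\rm SGD}=\sqrt{\frac{2f(x_0)}{dLT(K_2+s^2)}},\qquad
 \eta^\star_{\rm Sign}=\sqrt{\frac{2f(x_0)}{dLT}} .
\]
As $\eps\downarrow0$, the first is asymptotically proportional to $\eps$, and the second
does not change. Since $K_3\to K_1C\Phi/B$, both minimized bounds are asymptotic to
$4K_1C\sqrt{2dLf(x_0)\log(1/\delta)}/(n\eps)$.

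\section{Conclusion}

The trade-offs of~\cite{source} can be proved without computing the drift. Symmetry makes
each coordinate of the drift vanish with the same coordinate of the gradient, and
monotonicity reduces its slope to a product of two nonnegative factors. The optimizer
affects only $H'$, and the clipping rule is differentiated only in $Y_1'$, so one
computation serves all the clipped cases.

\appendix

\section{Technical Results}\label{app:tech}

Each of the six cases is described by a drift strength $r$ and a variance bound $V$:
\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|cc|cc}
 & \multicolumn{2}{c|}{\text{\SGD}} & \multicolumn{2}{c}{\text{\SIGN}}\\
 & r & V & r & V\\ \hline
\text{Phase 1} & c & C^2/B+ds^2 & c/s & d\\
\text{Phase 2} & 1 & dS^2 & 1/S & d\\
\text{Mixed} & \min\{1,c\}/2 & d(K_2+s^2) & \min\{1,c\}/(2s) & d
\end{array}
\end{equation}
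About the variable $\rho=\rho_1$ we use only that
\begin{equation}\label{eq:rho}
 \E\rho=K\ge\kappa,\qquad \E\rho^2=1,\qquad \E\rho^4\le3 .
\end{equation}
This is clear for $\nu\in\{1,\infty\}$. Otherwise, write $\nu\rho^2=\xi^2+\chi^2_{\nu-1}$
with independent summands and $\xi$ standard normal. The ratio $\xi^2/(\nu\rho^2)$ is a
beta variable with mean $1/\nu$ and is independent of $\rho$. So
$\rho^2=\E[\xi^2\mid\rho]$, and Jensen's inequality gives~\eqref{eq:rho}.

\begin{lemma}\label{lem:drift}
Suppose that Assumptions~\ref{ass:noise} and~\ref{ass:small} hold at $x$. Let
$v=\nabla f(x)$ and $b=\E U$. Then $v_ib_i\ge\frac r2v_i^2$ for every $i$.
\end{lemma}

\begin{proof}
The function $H_s(z)=\E\sign(z+sZ_i)$ is odd, and
\begin{equation}\label{eq:H}
 H_s'(z)=\frac\kappa s\,e^{-z^2/(2s^2)}\ge\frac\kappa s\Big(1-\frac{|z|}{2s}\Big),
\end{equation}
because $1-e^{-h}=\int_0^he^{-u}du\le\sqrt{h/2}$ for $h\ge0$, by Cauchy--Schwarz.

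In Phase 2 we have $G+sZ\sim\mathcal N(v,S^2I_d)$. So $b_i=v_i$ for \SGD{} and
$b_i=H_S(v_i)$ for \SIGN, and the claim follows from~\eqref{eq:H} and $|v_i|\le S/10$.

In the other two regimes, $b_i=\E H(G_i)$, where $H(z)=z$ for \SGD{} and $H=H_s$ for \SIGN.

$\bullet$ \emph{Step 1: differentiate.} Keep all $N_j$ and $\rho_j$ fixed, and replace
$v_i$ by a variable $u$. Let $Y_j(u)=\psi(w_j)_i$ and $\bar Y=\frac1B\sum_jY_j$, so that
$\bar Y(v_i)=G_i$. Changing the sign of the $i$-th coordinate of every $N_j$ shows that
$\bar Y(-u)$ has the law of $-\bar Y(u)$. Hence $u\mapsto\E H(\bar Y(u))$ is odd, and we
may assume $v_i>0$.

Almost surely $w_j\ne0$ for all $u$. Then $Y_j$ is continuous and piecewise $C^1$, with
\begin{equation}\label{eq:Y}
 Y_j'=C\,\frac{\norm{w_j}^2-w_{j,i}^2}{\norm{w_j}^3}\quad\text{where $w_j$ is clipped},
 \qquad Y_j'=1\quad\text{elsewhere}.
\end{equation}
Both $Y_j'$ and $H'$ are nonnegative. The fundamental theorem of calculus, Tonelli's
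theorem and the exchangeability of the examples now give~\eqref{eq:key}:
\[
 b_i=\int_0^{v_i}\E\big[H'(\bar Y(u))\,Y_1'(u)\big]\,du .
\]

$\bullet$ \emph{Step 2: bound the integrand.} Fix $u\in[0,v_i]$ and rescale the first
example:
\[
 y=\frac{\rho\,w_1}{\sigma\sqrt d}=\frac{N_1}{\sqrt d}+\rho m,\qquad p=\norm y^2 .
\]
Here $m$ is deterministic and $\norm m^2\le\norm v^2/(\sigma^2d)\le2\theta$. Where $w_1$ is
clipped, \eqref{eq:Y} reads $Y_1'=c\rho\,(p-y_i^2)/p^{3/2}$, and
\[
 \frac{p-y_i^2}{p^{3/2}}\ge1-|p-1|-y_i^2 .
\]
Indeed, the left side is at least $p-y_i^2$ if $p\le1$, and at least
$1/p-y_i^2\ge2-p-y_i^2$ if $p\ge1$. Let $\Lambda=c\rho$ in Phase 1 and
$\Lambda=\min\{1,c\rho\}$ in the mixed regime. Then $Y_1'\ge\Lambda(1-|p-1|-y_i^2)_+$,
whether or not $w_1$ is clipped. Multiply by~\eqref{eq:H}, using
$(1-\alpha)_+(1-\beta)_+\ge1-\alpha-\beta$ for $\alpha,\beta\ge0$, to get
\begin{equation}\label{eq:point}
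 H'(\bar Y(u))\,Y_1'(u)\ge H'(0)\,\Lambda\,(1-J),\qquad
 J=|p-1|+y_i^2+\frac{|\bar Y(u)|}{2s}.
\end{equation}
For \SGD{} we have $H'=1$, and the last term of $J$ is omitted.

$\bullet$ \emph{Step 3: average.} The three terms of
$p-1=(\norm{N_1}^2/d-1)+2\rho\langle m,N_1\rangle/\sqrt d+\rho^2\norm m^2$ are orthogonal
in $L^2$. With~\eqref{eq:rho}, we obtain
\[
 \E(p-1)^2\le\frac{2+8\theta}d+12\theta^2,\qquad
 \E y_i^4=\frac3{d^2}+\frac{6m_i^2}d+m_i^4\,\E\rho^4\le3\Big(\frac1d+2\theta\Big)^2 .
\]
For \SIGN, monotonicity gives $\bar Y(-v_i)\le\bar Y(u)\le\bar Y(v_i)$. Both ends have mean
square $\E G_i^2$, so $\E\bar Y(u)^2\le2\theta s^2$. Since $d\ge10^3$ and
$\theta\le\frac1{100}$,
\[
 \norm J_{L^2}\le\omega:=\sqrt{\frac{2+8\theta}d+12\theta^2}
 +\sqrt3\Big(\frac1d+2\theta\Big)+\sqrt{\frac\theta2}
 <0.058+0.037+0.071<\frac16 .
\]
By Cauchy--Schwarz, $\E[\Lambda(1-J)]\ge\E\Lambda-\omega\norm\Lambda_{L^2}$. In Phase 1,
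$\E\Lambda=cK$ and $\norm\Lambda_{L^2}=c$. In the mixed regime,
$\norm\Lambda_{L^2}\le\min\{1,c\}$ and
$\Lambda\ge\min\{1,c\}\min\{1,\rho\}\ge\min\{1,c\}(\rho-\rho^2/4)$. Taking expectations
in~\eqref{eq:point} and integrating over $u$ therefore gives
\begin{equation}\label{eq:sharp}
 \frac{b_i}{v_i}\ge
 \begin{cases}
  H'(0)\,c\,(K-\omega) & \text{in Phase 1},\\
  H'(0)\min\{1,c\}\,(K-\frac14-\omega) & \text{in the mixed regime}.
 \end{cases}
\end{equation}
Finally, $H'(0)$ is $1$ for \SGD{} and $\kappa/s$ for \SIGN. Since $K\ge\kappa$ and
$0.797<\kappa<1$, the claim follows from $\kappa(\kappa-\frac16)>\frac12$ and
$\kappa(\kappa-\frac5{12})>\frac14$.
\end{proof}

\begin{remark}
As $\theta\to0$ and $d\to\infty$, we have $\omega\to0$. The Phase 1 bound
in~\eqref{eq:sharp} is then asymptotic to $Kc$ or $\kappa Kc/s$. These are the coefficients
that~\cite{source} extracts from the hypergeometric expansion, so the shorter argument
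loses nothing in the leading constant.
\end{remark}

\section{Theoretical Framework}\label{app:frame}

\begin{lemma}\label{lem:ito}
Let $f\ge0$ be $C^2$ and $L$-smooth. Let $dX_t=-b_t\,dt+\sqrt\eta\,\Sigma_t^{1/2}dW_t$ be
an It\^o process with $X_0=x_0$, and let $\zeta$ be a stopping time. Suppose that, for some
$r,V>0$ and all $t<\zeta$,
\begin{equation}\label{eq:hyp}
 \langle\nabla f(X_t),b_t\rangle\ge\tfrac r2\norm{\nabla f(X_t)}^2,\qquad \Tr\Sigma_t\le V.
\end{equation}
Then $\E_\zeta\norm{\nabla f(X_{\tilde t})}^2\le\frac1r\big(\frac{2f(x_0)}{\eta T}+\eta
LV\big)$. If $f$ is also $\mu$-PL, the loss decays at rate $\mu r$ to level
$\frac{\eta LV}{2\mu r}$.
\end{lemma}

\begin{proof}
Let $\lambda\ge0$ and $\zeta_R=\zeta\wedge\inf\{t:\norm{X_t}\ge R\}$. Apply It\^o's formula
to $e^{\lambda t}f(X_t)$ up to time $t\wedge\zeta_R$. The stochastic integral has a bounded
integrand, so its mean is zero. Since $\Tr(\nabla^2f\,\Sigma_t)\le LV$,
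\begin{multline}\label{eq:ito}
 \E\big[e^{\lambda(t\wedge\zeta_R)}f(X_{t\wedge\zeta_R})\big]
 +\E\int_0^{t\wedge\zeta_R}e^{\lambda u}
 \Big(\frac r2\norm{\nabla f(X_u)}^2-\lambda f(X_u)\Big)du\\
 \le f(x_0)+\frac{\eta LV}2\int_0^te^{\lambda u}du .
\end{multline}
For the first claim, take $\lambda=0$ and $t=\tau\ge\eta T$, and drop the first term. For
the second, take $\lambda=\mu r$. The integral on the left is then nonnegative by the PL
inequality, and the first term is at least $e^{\lambda t}\E[f(X_t)\mathbf 1_{t<\zeta_R}]$.
In both cases, let $R\to\infty$ and use monotone convergence.
\end{proof}

\subsection{The SDE Bounds}

\begin{proof}[Proof of Theorems~\ref{thm:sgdloss}--\ref{thm:signgrad}]
We check~\eqref{eq:hyp} with the values in~\eqref{eq:table}. For the exact model, the drift
inequality is Lemma~\ref{lem:drift} summed over $i$. For the linearized model, it says
$a\ge r/2$, which holds because $K\ge\kappa$ and $\kappa^2>\frac12$.

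For \SIGN, $\Tr\Sigma\le\E\norm U^2\le d$. For \SGD, $\Sigma=S^2I_d$ in Phase 2, and
\eqref{eq:cov} gives $\Tr\Sigma\le C^2/B+ds^2$ whenever $\norm\psi\le C$. Both traces, and
hence their convex combinations, are at most $d(K_2+s^2)$.

Theorems~\ref{thm:sgdloss} and~\ref{thm:signloss} are now the second claim of
Lemma~\ref{lem:ito}, with $c$, $s$ and $S$ written out using~\eqref{eq:notation}.
Theorems~\ref{thm:sgdgrad} and~\ref{thm:signgrad} are its first claim, applied with values
that are valid in all three regimes. For \SGD{} these are $r=1/(2K_1)$ and $V=d(K_2+s^2)$.
For \SIGN{} they are $V=d$ and, since $s\le S$,
\[
 r=\frac1{2\max\{S,s/c\}}=\frac{\eps}{2K_3\sqrt T}.\qedhere
\]
\end{proof}

\begin{remark}
In the linearized mixed model one may take $r=2\min\{1,Kc\}$ for \SGD, and $\kappa/s$ times
this for \SIGN. Lemma~\ref{lem:ito} then gives the gradient bounds of Theorems B.12 and
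B.19 in~\cite{source} with their displayed constants. For the exact model, the last row
of~\eqref{eq:table} gives those bounds within a factor of $4$.
\end{remark}

\subsection{The Discrete Bounds}

\begin{proof}[Proof of Corollary~\ref{cor:discrete}]
Let $k<\zeta$ and $v=\nabla f(x_k)$, and let $\E_k$ denote expectation given
$x_0,\dots,x_k$. By smoothness,
\[
 \E_kf(x_{k+1})\le f(x_k)-\eta\langle v,b\rangle+\tfrac{\eta^2L}2\,\E_k\norm{U_k}^2 .
\]
For \SIGN, $\norm{U_k}^2\le V$. For \SGD, \eqref{eq:Y} gives $0\le Y_1'\le1$, so $b_i$ lies
between $0$ and $v_i$ by~\eqref{eq:key}. Thus
$\E_k\norm{U_k}^2=\norm b^2+\Tr\Sigma\le\langle v,b\rangle+V$, and $\eta L\le1$ leaves at
least half of the descent term. In both cases, Lemma~\ref{lem:drift} yields
\[
 \E_kf(x_{k+1})\le f(x_k)-\tfrac{\eta\bar r}2\norm v^2+\tfrac{\eta^2LV}2 .
\]
Put $e_k=\E[f(x_k)\mathbf 1_{k<\zeta}]$. Since $f\ge0$ and
$\mathbf 1_{k+1<\zeta}\le\mathbf 1_{k<\zeta}$,
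\[
 e_{k+1}\le e_k-\tfrac{\eta\bar r}2\,
 \E\big[\norm{\nabla f(x_k)}^2\mathbf 1_{k<\zeta}\big]+\tfrac{\eta^2LV}2 .
\]
Summing over $k<T$ proves the first bound. Under the PL inequality we get
$e_{k+1}\le qe_k+\eta^2LV/2$, and induction proves the second.
\end{proof}

\section{Limitations}\label{app:limits}

The bounds for the exact model apply while the signal is small, and they cannot hold
without some restriction of this kind. Take $f(x)=\frac12\norm x^2$. Except for \SGD{} in
Phase 2, the exact drift has norm at most $M=\max\{C,\sqrt d\}$, so Jensen's inequality
gives $\E f(X_t)\ge\frac12(\norm{x_0}-Mt)_+^2$. For fixed $t>0$ and large $\norm{x_0}$,
this exceeds $f(x_0)e^{-\lambda t}+A$. On the other hand, suppose that
Assumption~\ref{ass:small} holds on a sublevel set $\{f\le F\}$ containing $x_0$, and let
$\zeta$ be the exit time from that set. Then~\eqref{eq:ito} with $\lambda=0$ and Fatou's
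lemma give $\mathbb P(\zeta\le t)\le(f(x_0)+\eta LVt/2)/F$.

Like~\cite{source}, we rely on an isotropic noise model, and the proof uses its symmetry.
The weak-approximation theorems and the stationary distributions in~\cite{source} are
separate results, which we neither use nor reprove.

\end{document}
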